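# A Sharp Condition on the Link Function for Bayesian Estimation of the Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrepancy between a parametric model and a continuous sampling density on $[0,1]$ can be estimated by multiplying the parametric density by $\Psi(Z)$ and normalizing, where $Z$ is a Gaussian process and $\Psi$ is a distribution function. We ask when the link $\Psi$ matters for posterior consistency, assuming a regular parametric model. For smooth links satisfying the von Mises tail condition, consistency holds for every continuous Gaussian process of full support if and only if $\Psi'(u)/\Psi(u)=O(\sqrt{\log|u|})$ as $u\to-\infty$. Over the processes that are $H$-Hölder in mean square, $0<H\le1$, the threshold is $|u|^{2H}$. Hence the probit link is consistent over this class exactly when $H\ge1/2$. Beyond the threshold, a single process fails at every misspecified truth with a positive, continuously differentiable correction function: along a subsequence, the posterior of the discrepancy concentrates at its largest possible value. For Matérn and integrated Brownian priors, in contrast, every continuous strictly increasing link is consistent.

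**Keywords:** Bayesian nonparametrics, Correction function, Gaussian process, Misspecified model, Posterior inconsistency, Probit link

## 1 Introduction

Let $\{f_\theta:\theta\in\Theta\}$ be a family of densities on $I=[0,1]$, fitted to independent observations $X_{1:n}=(X_1,\dots,X_n)$ from a density $f_0$ that need not belong to it. Let $\theta_0$ minimize the Kullback–Leibler divergence from $f_0$. The lack of fit is described by the correction function $C_0=f_0/f_{\theta_0}$. It is summarized by a divergence $D(f_0,f_{\theta_0})=\int f_{\theta_0}\,\phi(C_0)$, where $\phi\ge0$ is convex and $\phi(1)=0$. De Blasi and Walker (2013) estimate these objects with the model

$$
f_{\theta,W}(x)=f_\theta(x)\,C(x;\theta,W),\qquad C(x;\theta,W)=\frac{W(x)}{\int_I f_\theta W},\qquad W=\Psi(Z), \tag{1}
$$

where $Z$ is a mean zero Gaussian process and the link $\Psi$ is a distribution function. Their update is

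$$
\Pi(\mathrm d\theta,\mathrm dW\mid X_{1:n})=\Pi(\mathrm dW\mid\theta,X_{1:n})\,\pi(\theta\mid X_{1:n})\,\mathrm d\theta . \tag{2}
$$

The first factor is the conditional posterior in (1), and the second is the posterior of the parametric model alone. They prove that (2) is consistent at $C_0$, for every process of full support, provided that

$$
s(u)=\Psi'(u)/\Psi(u) \tag{3}
$$

is bounded. They observe that this excludes the probit link. They also state their belief that the choice among monotone links is irrelevant. Is the restriction on $s$ an artifact of the proof?

Earlier work suggests that it might be. For the exponential link of Leonard (1978) and Lenk (1988), whose logarithm is also Lipschitz, consistency and rates are due to Tokdar and Ghosh (2007) and van der Vaart and van Zanten (2008). Bounded links for densities were used by Adams et al. (2009). In binary regression the probit link is covered alongside the logistic one, see Ghosal and Roy (2006) and van der Vaart and van Zanten (2008, Theorem 3.2). Dolmeta and Giordano (2026) allow general smooth links for point process intensities, using Gaussian priors that are rescaled with the sample size. On the other hand, Barron et al. (1999) showed that Kullback–Leibler support does not imply $L_1$ consistency, by mixing a regular prior with a specially built family of oscillating densities. Walker et al. (2005) discuss that mechanism. We know of no earlier result that decides whether a link can have the same effect on a fixed Gaussian prior.

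In this paper we show that it can, and we find the exact threshold. Let $\mathcal Z_0$ be the class of mean zero Gaussian processes with continuous paths whose support is the whole space $\mathcal C(I)$ of continuous functions. For $0<H\le1$, let $\mathcal Z_H$ be the subclass with $\mathbb E\{Z(x)-Z(x')\}^2\lesssim|x-x'|^{2H}$. Consider smooth links that satisfy the von Mises condition of extreme value theory,

$$
(1/s)'(u)\to0\qquad(u\to-\infty), \tag{4}
$$

as the logistic, Laplace, probit and log–log links do. For regular parametric models and continuous $f_0$, we prove that (2) is consistent throughout $\mathcal Z_H$ if and only if

$$
s(u)=O(\rho_H(u))\quad(u\to-\infty),\qquad\text{where}\quad \rho_0(u)=\sqrt{\log|u|},\quad \rho_H(u)=|u|^{2H}\ \ (H>0). \tag{5}
$$

Sufficiency does not need (4). When (5) fails, one process makes the posterior draws asymptotically singular to $f_0$ along a subsequence, for every positive, nonconstant, continuously differentiable $C_0$. We also prove that the belief of De Blasi and Walker is correct, as far as consistency goes, for Matérn and integrated Brownian processes.

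The thresholds have a simple explanation. Near a level $u$ we have $\Psi(u+v)\approx\Psi(u)e^{s(u)v}$, and normalization cancels the factor $\Psi(u)$. So the level of $Z$ acts as a hidden scale parameter. Moving to level $u$ costs about $u^2$ in log prior probability, which a sample of size $n$ can pay when $|u|$ is a small multiple of $\sqrt n$. The move also magnifies oscillations on scales finer than $1/n$, which the data cannot detect. Their amplitude can be of order $n^{-H}$ for a Hölder process, and almost $(\log n)^{-1/2}$ for a continuous one.

Section 2 gives the assumptions and three bounds used throughout. Section 3 proves the consistency results. Section 4 constructs the counterexample and proves the characterization. Section 5 concludes.

## 2 Posterior Bounds

A *link* is a continuous, strictly increasing distribution function $\Psi$ on $\mathbb R$, and $\ell=\log\Psi$. A link is *smooth* if $\Psi'$ is continuous, positive and bounded. In that case $s=\ell'$ is bounded on every half-line $[u_0,\infty)$.

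We abbreviate $p=f_{\theta_0}$ and $f_z=f_{\theta_0,\Psi(z)}$. The measures with densities $p$, $f_0$ and $f_z$ are $P$, $F_0$ and $F_z$, and $F_0r=\int r\,\mathrm dF_0$. Lebesgue measure is $\mathrm{Leb}$, and $\Phi$ is the standard normal distribution function. Prior probability and expectation are $\Pi$ and $\mathbb E$. The conditional posterior given $\theta_0$, defined on the probability space that carries $Z$, is

$$
\Pi_n(A)=\frac{\mathbb E[\mathbf 1_AL_n]}{\mathbb E L_n},\qquad L_n=\prod_{l=1}^n\frac{f_Z(X_l)}{f_0(X_l)}.
$$

We use the following assumptions.

A1) The densities $f_0$ and $p$ are continuous, and $p$ is strictly positive on $I$.

A2) The parametric posterior probability of $\Theta_n=\{\theta:\|\log(f_\theta/p)\|_\infty\le n^{-2/5}\}$ tends to one in probability.

Assumption A2) follows from the conditions of De Blasi and Walker (2013). Under these, $\theta\mapsto\log f_\theta$ is locally Lipschitz in the sup norm, and the posterior contracts at rate $n^{-1/2}$ by Kleijn and van der Vaart (2012). Put

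$$
\Delta(\theta,W)=\int_I|C(x;\theta,W)-C_0(x)|\,p(x)\,\mathrm dx. \tag{6}
$$

We call (2) *consistent* if $\Pi(\Delta>\epsilon\mid X_{1:n})\to0$ in probability for every $\epsilon>0$. By A1), this is equivalent to consistency in the unweighted $L_1$ distance.

The first lemma reduces the study of (2) to that of $\Pi_n$. Its argument comes from the proof of Theorem 2 of De Blasi and Walker (2013).

**Lemma 1.** *Assume A1) and A2). Uniformly in $\theta\in\Theta_n$ and in $Z$,*

$$
\Delta(\theta,W)=\|f_Z-f_0\|_1+o(1),\qquad\|f_{\theta,W}-f_\theta\|_1=\|f_Z-p\|_1+o(1).
$$

*Let $A_n$ be events determined by $Z$. If, along a sequence of sample sizes, $\Pi_n(A_n)\le\exp(-n^{2/3})$ with probability tending to one, then $\Pi(A_n\mid X_{1:n})\to0$ in probability along that sequence.*

*Proof.* For $\theta\in\Theta_n$, both $f_\theta/p$ and $\int f_\theta W/\int pW$ lie between $\exp(-n^{-2/5})$ and $\exp(n^{-2/5})$. This gives the first assertion. The conditional posterior given $\theta$ depends on $\theta$ only through the factor $(\int f_\theta W)^{-n}$. Hence $\Pi(A_n\mid\theta,X_{1:n})\le\exp(2n^{3/5})\,\Pi_n(A_n)$ on $\Theta_n$, and A2) completes the proof. □

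The next lemma is a version of the testing argument of Schwartz (1965), with tests based on a class of sets as in Yatracos (1985). Given a finite family $\mathcal F$ of Borel functions $\tau:I\to(-\infty,\infty]$, the *test sets* are the sets $\{\tau<c\}$ with $\tau\in\mathcal F$ and $c\in\mathbb R$. A single Borel set can be included by letting $\tau$ be zero on it and infinite elsewhere.

**Lemma 2.** *Let $\delta>0$, $0<\beta\le\delta^2/2$ and $|\mathcal F|\le e^{n\delta^2}$. Let $G$ be an event with $\Pi(G^c)\le e^{-4n\beta}$. Let $A$ be the event that $G$ fails or that $|F_Z(B)-F_0(B)|>2\delta$ for some test set $B$. Then $\mathbb E[\mathbf 1_AL_n]\le e^{-3n\beta}$ with $F_0^n$-probability at least $1-4e^{-n\beta}$.*

*Proof.* Let $E$ be the set of samples whose empirical measure is within $\delta$ of $F_0$ on every test set. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), applied to each $\tau$, gives $F_0^n(E^c)\le2|\mathcal F|e^{-2n\delta^2}\le2e^{-n\beta}$.

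If $|F_z(B)-F_0(B)|>2\delta$ for one test set, Hoeffding's inequality gives $F_z^n(E)\le e^{-2n\delta^2}$. By Fubini's theorem,

$$
F_0^n\big(\mathbf 1_E\,\mathbb E[\mathbf 1_AL_n]\big)\le\mathbb E[\mathbf 1_AF_Z^n(E)]\le\Pi(G^c)+e^{-2n\delta^2}\le2e^{-4n\beta}.
$$

Now apply Markov's inequality. □

The conclusion becomes $\Pi_n(A)\le e^{-n\beta}$ whenever

$$
\mathbb EL_n\ge e^{-2n\beta}. \tag{7}
$$

For fixed $\beta>0$, any link and any $Z\in\mathcal Z_0$, assumption A1) implies (7) for all large $n$. To see this, let $f_1=(f_0+\beta/2)/(1+\beta/2)$ and choose $M>\max f_1/p$. The function $z_1=\Psi^{-1}\{f_1/(Mp)\}$ is continuous and $f_{z_1}=f_1$. On a sup norm neighborhood of $z_1$ we have $f_z\ge e^{-\beta/2}f_1\ge e^{-\beta}f_0$, and this neighborhood has positive prior probability.

We need four standard inequalities for a mean zero Gaussian element $Z$ of $\mathcal C(I)$. They can be found in Ledoux and Talagrand (1991) and Li and Shao (2001). Let $\mathbb H$ be the reproducing kernel Hilbert space, whose closure is the support of $Z$, and let $\mathbb H_1$ be its unit ball. For a closed, convex, symmetric set $B$, for $h\in\mathbb H$ and for $t>0$,

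$$
\Pi(Z\in h+B)\ge e^{-\|h\|_{\mathbb H}^2/2}\,\Pi(Z\in B), \tag{8}
$$

$$
\Pi(Z\in B+t\mathbb H_1)\ge\Phi\big\{\Phi^{-1}(\Pi(Z\in B))+t\big\}, \tag{9}
$$

$$
\Pi(\|Z\|_\infty>t)\le4\exp\{-t^2/(8\,\mathbb E\|Z\|_\infty^2)\}, \tag{10}
$$

$$
\Pi(Z\in B,\ |Z(x)|\le t)\ge\Pi(Z\in B)\,\Pi(|Z(x)|\le t). \tag{11}
$$

These are the Cameron–Martin bound, Borell's inequality, the Gaussian tail bound and the Khatri–Šidák inequality. The last lemma is the entropy argument of Kuelbs and Li (1993) and van der Vaart and van Zanten (2008, Theorem 2.1), stated for a seminorm.

**Lemma 3.** *Let $\|\cdot\|$ be a continuous seminorm on $\mathcal C(I)$, and suppose $\Pi(\|Z\|\le\eta)\ge e^{-t}$. There is a set $\mathcal Y\subset\mathcal C(I)$ with $|\mathcal Y|\le e^{5t}$ such that $\min_{y\in\mathcal Y}\|Z-y\|\le3\eta$ with prior probability at least $1-e^{-t}$.*

*Proof.* Since $\Phi(-\sqrt{2t})\le e^{-t}$, inequality (9) puts $Z$ within $\eta$ of $\sqrt{8t}\,\mathbb H_1$ with probability at least $1-e^{-t}$. Let $\mathcal Y$ be a maximal subset of $\sqrt{8t}\,\mathbb H_1$ whose points are more than $2\eta$ apart. The balls of radius $\eta$ around these points are disjoint, and each has probability at least $e^{-5t}$ by (8). □

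## 3 Consistency

The sup norm small ball probabilities of a continuous Gaussian process can decay arbitrarily fast, so that norm gives no control once $s$ is unbounded. We use an Orlicz seminorm instead. Closeness of two log densities in this seminorm does not imply closeness of the normalized densities, because a narrow spike can carry most of the mass. The test sets of Lemma 2 remove this difficulty.

**Theorem 1.** *Let $0\le H\le1$ and let $\Psi$ be a smooth link satisfying (5). Under A1) and A2), update (2) is consistent for every $Z\in\mathcal Z_H$.*

*Proof.* Fix $\delta\in(0,1)$ and define

$$
\|r\|_*=\inf\{c>0:F_0e^{|r|/c}\le2\}.
$$

This seminorm is monotone in $|r|$ and is at most $2\|r\|_\infty$. By convexity, $\|r\|_*\le\delta$ implies $F_0|e^r-1|\le\delta\,F_0(e^{|r|/\delta}-1)\le\delta$.

We first find $b>0$ such that, with $s_n=\sup\{s(u):u\ge-b\sqrt n\}$ and for all large $n$,

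$$
\Pi\{\|Z\|_*\le\delta/(3s_n)\}\ge e^{-n\delta^2/5}. \tag{12}
$$

Let $\mathcal N(\eta)$ be the covering number of $I$ for the pseudometric $[\mathbb E\{Z(x)-Z(x')\}^2]^{1/2}$.

Suppose $H>0$. Then $\mathcal N(\eta)\lesssim\eta^{-1/H}$. Under this condition, the small ball estimate of Talagrand (1993) states that the oscillation of $Z$ is at most $\eta$ with probability at least $\exp\{-O(\eta^{-1/H})\}$, see also Ledoux (1996, Section 7). Together with (11), it gives $\Pi(\|Z\|_\infty\le\eta)\ge\exp(-c_1\eta^{-1/H})$ for small $\eta$. By (5), $s_n\le c_2(b^2n)^H$ for large $n$, with $c_2$ independent of $b$. The probability in (12) is therefore at least $\exp\{-c_1(6c_2/\delta)^{1/H}b^2n\}$, and (12) holds for small $b$.

Suppose $H=0$ and take $b=1$, so that $s_n\le c_2\sqrt{\log n}$. Put $\eta=\delta/(18c_2\sqrt{\log n})$. Continuity of the paths implies $\eta^2\log\mathcal N(\eta)\to0$ as $\eta\to0$, by Sudakov's minoration (Ledoux and Talagrand 1991, Section 3.3). So there is an $\eta$-net $\mathcal T$ of size $n^{o(1)}$. Assign to each $x$, in a Borel way, a point $x^\circ\in\mathcal T$ within distance $\eta$, and let $Z^\circ(x)=Z(x^\circ)$.

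For a standard normal $\xi$ we have $\mathbb Ee^{|\xi|/4}-1<1/2$. Fubini's theorem and Markov's inequality give $\Pi(\|Z-Z^\circ\|_*\le4\eta)\ge1/2$. Applying (11) once for each point of $\mathcal T$,

$$
\Pi(\|Z\|_*\le6\eta)\ge\tfrac12\prod_{x\in\mathcal T}\Pi(|Z(x)|\le\eta)\ge\tfrac12(c_3\eta)^{|\mathcal T|}=\exp(-n^{o(1)}).
$$

This proves (12) in both cases.

Lemma 3 now gives a set $\mathcal Y$ with $|\mathcal Y|\le e^{n\delta^2}$. Let $G$ be the event that $\|Z\|_\infty\le b\sqrt n$ and $\|Z-y\|_*\le\delta/s_n$ for some $y\in\mathcal Y$. By Lemma 3 and (10), $\Pi(G^c)\le e^{-4n\beta}$ for a fixed $\beta\in(0,\delta^2/2]$ and all large $n$. Replace each $y$ by $\max(y,-b\sqrt n)$, which does not increase $|Z-y|$ on $G$. Then on $G$ the function $r=\ell(Z)-\ell(y)$ satisfies $\|r\|_*\le\delta$ for some $y\in\mathcal Y$.

Take $\mathcal F=\{p\Psi(y)/f_0:y\in\mathcal Y\}$, with the value $\infty$ where $f_0=0$. For the $y$ just found, consider the test set

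$$
B=\Big\{p\Psi(y)/f_0<\int p\Psi(Z)\Big\}.
$$

We have $f_Z<e^rf_0$ on $B$ and $f_Z\ge e^rf_0$ on $B^c$. Therefore

$$
\begin{aligned}
\tfrac12\|f_Z-f_0\|_1&=\int_B(f_0-f_Z)+\int_B(f_Z-f_0)_++\int_{B^c}(f_0-f_Z)_+\\
&\le F_0(B)-F_Z(B)+F_0|e^r-1|.
\end{aligned}
$$

Outside the event $A$ of Lemma 2, the right side is at most $3\delta$. By Lemma 2 and (7), $\Pi_n(\|f_Z-f_0\|_1>6\delta)\le e^{-n\beta}$ with probability tending to one. Since $\delta$ is arbitrary, Lemma 1 gives the result. □

No condition on the tail of the link is needed if the process has the same regularity at all scales. We express this by a small ball bound and a matching condition of local nondeterminism, a notion that goes back to Berman (1973). For some $\alpha,c_1,c_2>0$, all small $\eta$, and $0\le x<x+r\le1$, we require

$$
\Pi(\|Z\|_\infty\le\eta)\ge\exp(-c_1\eta^{-1/\alpha}),\qquad \operatorname{Var}\{Z(x+r)\mid Z(x'),\,x'\le x\}\ge c_2^2\,r^{2\alpha}. \tag{13}
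$$

**Theorem 2.** *Let $Z\in\mathcal Z_0$ satisfy (13). Under A1) and A2), update (2) is consistent for every link.*

*Proof.* The proof uses only the level sets of $Z$, which do not depend on the link. Fix $\epsilon>0$. Choose a partition of $I$ into intervals $I_1,\dots,I_k$ and constants $b_i>0$ such that $f_1=p\sum_ib_i\mathbf 1_{I_i}$ satisfies $\|f_1-f_0\|_1\le\epsilon$. Put

$$
\delta=\epsilon/k,\qquad q=\epsilon/(k\|f_1\|_\infty),\qquad\eta=\{10c_1/(n\delta^2)\}^\alpha .
$$

Lemma 3 gives a set $\mathcal Y$ of size at most $e^{n\delta^2/2}$ such that $\|Z-y\|_\infty\le3\eta$ for some $y\in\mathcal Y$, outside an event of prior probability at most $e^{-n\delta^2/10}$. We claim that, outside a further event of exponentially small prior probability,

$$
\mathrm{Leb}\{x:|Z(x)-v|\le3\eta\}\le3q\qquad\text{for all }v\in\mathbb R. \tag{14}
$$

Let $m=\lfloor\{qc_2/(8\eta)\}^{1/\alpha}\rfloor$, which is of order $n$. Fix $v$ and $x\in[0,1/m]$. Let $\Gamma(x)$ count the indices $0\le i<m$ with $|Z(x+i/m)-v|\le4\eta$. By (13), each index $i\ge1$ is counted with conditional probability at most $q$ given the earlier values. Hence $\mathbb Ee^{\Gamma(x)}\le e^{1+2qm}$.

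The average of $\Gamma$ over $[0,1/m]$ is $m\,\mathrm{Leb}\{|Z-v|\le4\eta\}$. Jensen's and Markov's inequalities give

$$
\Pi\big(\mathrm{Leb}\{|Z-v|\le4\eta\}>3q\big)\le e^{1-qm}.
$$

Take a union bound over the polynomially many points $v\in\eta\mathbb Z\cap[-2n,2n]$, and use (10) to exclude $\|Z\|_\infty>n$. This proves the claim.

Let $G$ be the event on which both (14) and the approximation by $\mathcal Y$ hold. Let $\mathcal F$ consist of the functions equal to some $y\in\mathcal Y$ on some $I_i$ and to $\infty$ elsewhere. Lemma 2 applies for a fixed $\beta>0$ and all large $n$.

Since $\Psi$ is increasing, $I_i\cap\{f_Z<f_1\}=I_i\cap\{Z<t_i\}$ for some real $t_i$. On $G$, this set contains the test set $B_i=I_i\cap\{y<t_i-3\eta\}$. The difference lies in $\{t_i-6\eta\le Z<t_i\}$, so its measure is at most $3q$. Outside the event $A$ of Lemma 2,

$$
\tfrac12\|f_Z-f_0\|_1\le\epsilon+\int(f_1-f_Z)_+\le2\epsilon+3kq\|f_1\|_\infty+\sum_{i=1}^k\{F_0(B_i)-F_Z(B_i)\}\le7\epsilon .
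$$

The result follows from (7) and Lemmas 1 and 2. □

**Remark 1.** *Theorem 2 covers the Matérn process of any regularity $\alpha>0$, including the Ornstein–Uhlenbeck process. It also covers $k$-fold integrated Brownian motion, $k\ge0$, plus a polynomial of degree $k$ with independent standard normal coefficients; here $\alpha=k+1/2$. In both cases $\mathbb H$ is a Sobolev space, so the support is full. The small ball bounds are in van der Vaart and van Zanten (2011, Lemma 3; 2008, Theorem 4.1). Apart from the polynomial, each process is a one-sided moving average of white noise, with a kernel of exact order $r^{\alpha-1/2}$ on $(0,1]$. The noise on $(x,x+r]$ is independent of the past, and its contribution gives the variance bound in (13).* □

## 4 Inconsistency

We now show that (5) cannot be weakened. The process is built in stages, and each stage adds a signal and a noise. The signal is flexible enough to improve on the fit of all earlier stages. It is so faint that it has an effect only at levels where $s$ is large. At those levels the noise is magnified as well, and it oscillates too quickly for the data to detect.

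**Proposition 1.** *Let $0\le H\le1$, and let $\Psi$ be a smooth link that satisfies (4) but not (5). There are a process $Z\in\mathcal Z_H$ and sample sizes $n_j\uparrow\infty$, depending only on $\Psi$ and $H$, with the following property. Suppose A1) holds and $C_0$ is positive, continuously differentiable and not identically one. Then for every $\epsilon>0$, almost surely for all large $j$,*

$$
\Pi_{n_j}\big\{\|f_Z-f_0\|_1>2-\epsilon,\ \ \|f_Z-p\|_1>2-\epsilon\big\}\ge1-\exp(-n_j^{2/3}).
$$

*Proof.* There are four steps. We construct the process, bound the marginal likelihood, locate the posterior, and show that the densities it charges are nearly singular.

*Step 1. The process.* Call a function on $I$ a *staircase* if it is Lipschitz and locally constant on a dense open set. Staircases form an algebra containing the constants. Let $\mathcal K\subset[0,1]$ be compact, nowhere dense and of measure $1/2$, and put $\chi(t)=2\,\mathrm{Leb}(\mathcal K\cap(-\infty,t])$. Affine changes of variable in $\chi$ give staircases that separate points. By the Stone–Weierstrass theorem, staircases are dense in $\mathcal C(I)$.

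We define

$$
Z=\zeta_0+\sum_{j\ge1}(S_j+R_j),
$$

where each $S_j$ and $R_j$ is a finite sum of staircases with standard normal coefficients. These coefficients and the standard normal $\zeta_0$ are all independent. Suppose the stages before $j$ have been defined. We drop the index $j$ and write $Z=Y+S+R+U$, where $Y$ collects $\zeta_0$ and the earlier stages, and $U$ collects the later ones. Let $d\ge1$ be the number of coefficients in $Y$. We make four choices, in order.

(a) Choose $w>0$ such that every subinterval of $I$ of length $1/j$ contains an interval of length $3w$ on which all the staircases in $Y$ are constant. This is possible because they are simultaneously constant on some subinterval of each $[(i-1)/(2j),i/(2j)]$. Put

$$
\kappa=w/j,\qquad\delta=\kappa^2/64,\qquad\beta=\delta^2/2 .
$$

(b) Choose staircases $h_1,\dots,h_M$, bounded by $j+1$, such that every continuously differentiable $g$ with $\|g\|_\infty,\|g'\|_\infty\le j$ is uniformly within $\beta/20$ of one of them. This is possible by the Arzelà–Ascoli theorem. Put

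$$
Q=6(j+1)\sqrt M,\qquad K_0=6j^2,\qquad K=32K_0Q/\kappa,\qquad\gamma=\beta/(12jK^2).
$$

(c) For an integer $\lambda\ge2$, put $T=6\sqrt{\log\lambda}$, $\mu=\delta^2/(4\log\lambda)$ and $\nu=\lambda^{-1/3}$. Choose $\lambda$ so large that

$$
2\lambda^{-17}+je^{K^2}/\lambda\le\beta/4,\qquad e/\mu\le\lambda,\qquad32\nu e^{4K_0T}\le\kappa/8,\qquad\lambda^{1/3}w\ge j^2. \tag{15}
$$

(d) Choose a level $u$ far out along a sequence on which $u\to-\infty$ and $s(u)/\rho_H(u)\to\infty$. How far is specified below. Put

$$
s_*=s(u),\qquad\eta=K/s_*,\qquad n=\big\lceil8d(u^2+\log s_*)/\beta\big\rceil,\qquad N=\lambda n .
$$

This $n$ is $n_j$.

Divide $I$ into $N$ equal cells. The *core* of a cell is its central part, of length $(1-2\gamma)/N$. The staircase $b_i(x)=\chi\{(Nx-i+1)/\gamma\}\,\chi\{(i-Nx)/\gamma\}$ takes values in $[0,1]$, equals one on the $i$th core, and vanishes off the $i$th cell. Define

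$$
S=\frac1{s_*\sqrt{n\beta}}\sum_{k=1}^M\zeta_kh_k,\qquad R=\eta\sum_{i=1}^N\xi_ib_i .
$$

Let $u$ move out along the sequence, with the constants in (a)–(c) fixed. Then $n\to\infty$ and $N\lesssim u^2+\log s_*$. Hence $\eta\sqrt{\log N}\to0$, and also $\eta N^H\to0$ if $H>0$. We have $\mathbb E\|R\|_\infty^2\lesssim\eta^2\log N$ and, for $H>0$,

$$
\mathbb E\{R(x)-R(x')\}^2\le2\eta^2\,(2N|x-x'|/\gamma)^{2H}.
$$

The factor in front of $S$ also tends to zero. We may therefore require

$$
(\mathbb E\|S+R\|_\infty^2)^{1/2}\le2^{-j}\min\{1,\ (n_ks_{*,k})^{-1}:k<j\}, \tag{16}
$$

where $s_{*,k}$ is the value of $s_*$ at stage $k$. If $H>0$, we also require the increments of $S+R$ to have standard deviation at most $2^{-j}|x-x'|^H$.

The series for $Z$ then converges uniformly almost surely. Its reproducing kernel Hilbert space contains the functions $h_k$ of every stage, and these are dense in $\mathcal C(I)$. So $Z\in\mathcal Z_H$. Moreover, (16) gives

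$$
\mathbb E\|Z\|_\infty^2\le4,\qquad\mathbb E\|U\|_\infty^2\le(ns_*)^{-2}. \tag{17}
$$

Write $a=1/s$. We require two further properties of $u$:

$$
|\ell(v)-\ell(u)-s_*(v-u)|\le\beta/20\quad\text{if }\ s_*|v-u|\le j+1+K(T+K), \tag{18}
$$

$$
|a(v')-a(v)|\le\eta/(2K_0)\quad\text{if }\ a(v)\le\eta/K_0\ \text{ and }\ |v'-v|\le(T+2)\eta. \tag{19}
$$

Both hold eventually, by (4) and the mean value theorem. For (18), note that $a(v)/a(u)\to1$ uniformly over the stated range. For (19), note that $\eta\to0$ and $s$ is bounded on right half-lines, so the points with $a(v)\le\eta/K_0$ tend uniformly to $-\infty$.

Finally, several inequalities below hold "for large $n$". In each case the threshold depends only on the earlier stages and on the constants in (a)–(c). We take $u$ so far out that all of them hold, and that

$$
n>n_{j-1},\qquad n\beta\ge n^{2/3},\qquad4e^{-n\beta}+e^{-2n\gamma^2}\le2^{-j}.
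$$

In particular, (10) and (17) give $\Pi(s_*\|U\|_\infty>\beta/20)\le e^{-n}$ for large $n$. This completes the construction.

Now let $p$ and $f_0$ be as in the statement, and put $g=\log C_0$. Take $j$ so large that $1/j\le p,f_0\le j$, that $\|g\|_\infty,\|g'\|_\infty\le j$, and that $|g'|\ge1/j$ on some interval of length $1/j$.

*Step 2. The marginal likelihood.* We show that (7) holds with $F_0^n$-probability at least $1-e^{-2n\gamma^2}$. Pick $h_k$ within $\beta/20$ of $g$. Consider the three independent events

$$
s_*\|Y-u\|_\infty\le\beta/20,\qquad\|s_*S-h_k\|_\infty\le\beta/20,\qquad s_*\|U\|_\infty\le\beta/20 .
$$

Shifting $\zeta_0$ by $u$ and using (8), the first has probability at least $e^{-u^2/2}(c/s_*)^d$, where $c>0$ does not depend on $u$. This is at least $e^{-n\beta/8}$ once $u$ is far enough out. Shifting $\zeta_k$ by $\sqrt{n\beta}$, the second has probability at least $e^{-n\beta/2}/2$ for large $n$. The intersection of the three events thus has probability at least $e^{-3n\beta/4}$ for large $n$, and it is independent of $R$.

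On this intersection, if $\max_i|\xi_i|\le T+K$, then (18) gives $\|\ell(Z)-\ell(u)-g-s_*R\|_\infty\le\beta/4$. Since $pe^g=f_0$, it follows that $f_Z/f_0\ge e^{-\beta/2}e^{s_*R}/F_0e^{s_*R}$. Consequently

$$
\mathbb EL_n\ge e^{-5n\beta/4}\,\Lambda,\qquad\Lambda=\mathbb E\Big[\mathbf 1\{\max_i|\xi_i|\le T+K\}\prod_{l=1}^n\frac{e^{s_*R(X_l)}}{F_0e^{s_*R}}\Big]. \tag{20}
$$

Let $O$ be the set of cells that contain an observation. Substitute $\xi_i=\xi_i'+K\mathbf 1\{i\in O\}$, which multiplies the standard normal density by $\exp(-K\sum_{i\in O}\xi_i'-K^2|O|/2)$. Then restrict the integral to $\max_i|\xi_i'|\le T$. Since $2\Phi(-T)\le\lambda^{-18}$, this box has standard normal probability at least $\exp(-2n\lambda^{-17})$.

Let $\mathbb E'$ denote expectation under the standard normal law conditioned on the box, so that $\mathbb E'\xi_i'=0$. Two applications of Jensen's inequality give

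$$
\log\Lambda\ge-2n\lambda^{-17}-\frac{nK^2}2+K^2\sum_{l=1}^n\sum_{i=1}^Nb_i(X_l)-n\log\mathbb E'F_0e^{s_*R}.
$$

Symmetric truncation decreases the moment generating function of a normal variable. Hence $\mathbb E'e^{s_*R(x)}$ is at most $e^{K^2/2}$ on empty cells and at most $e^{3K^2/2}$ on occupied cells. The occupied cells have $F_0$-measure at most $j/\lambda$, so

$$
\log\mathbb E'F_0e^{s_*R}\le K^2/2+je^{K^2}/\lambda .
$$

The complement of the cores has $F_0$-measure at most $2j\gamma$. By Hoeffding's inequality, it contains at most $3j\gamma n$ observations, except with probability at most $e^{-2n\gamma^2}$. In that case the double sum is at least $n(1-3j\gamma)$. Using (15) and the definition of $\gamma$,

$$
\log\Lambda\ge-n\big(2\lambda^{-17}+je^{K^2}/\lambda+3j\gamma K^2\big)\ge-n\beta/2 .
$$

Together with (20), this proves (7).

*Step 3. Locating the posterior.* By (a), there is a deterministic interval of length $3w$ on which $|g'|\ge1/j$ and $Y$ is constant. Call this random constant $y$. Let $J_1$ and $J_2$ be the unions of the cores of the cells contained in the two outer thirds of the interval, labeled so that

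$$
\inf_{J_2}g-\sup_{J_1}g\ge\kappa. \tag{21}
$$

For large $n$, each has length at least $w/2$. Write $\xi(x)$ for the coefficient $\xi_i$ of the cell containing $x$. Let $G$ be the event that the following four properties hold.

G1) $\|S+U\|_\infty\le Q/s_*=(Q/K)\eta$.

G2) At most $\mu n$ of the $|\xi_i|$ exceed $T$.

G3) For $k=1,2$, the distribution function of $x\mapsto\xi(x)$ under $P(\cdot\mid J_k)$ is uniformly within $2\nu$ of $\Phi$.

G4) $\mathrm{Leb}\{|Z-v|\le\eta/j\}\le4/j$ for every $v\in\mathbb R$.

We bound the prior probability that each property fails. By the Cauchy–Schwarz inequality, G1) holds if $\sum_{k=1}^M\zeta_k^2\le25n\beta$ and $s_*\|U\|_\infty\le1$. It therefore fails with probability at most $2^{M/2}e^{-25n\beta/4}+e^{-n}$.

By the binomial Chernoff bound and (15), G2) fails with probability at most

$$
(e\lambda^{-17}/\mu)^{\mu n}\le\lambda^{-16\mu n}=e^{-8n\beta}.
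$$

At a fixed argument, each distribution function in G3) is a weighted average of independent indicators, with weights at most $2j^2/(wN)$. By Hoeffding's inequality and (15), it differs from $\Phi$ by more than $\nu$ with probability at most $2\exp(-\nu^2wN/j^2)\le2e^{-n}$. Apply this at the quantiles $\Phi^{-1}(i\nu)$ and use monotonicity. It follows that G3) fails with probability at most $4\nu^{-1}e^{-n}$.

For G4), fix $v$ and condition on $Z-R$. The variables

$$
N\,\mathrm{Leb}\{x\text{ in the }i\text{th core}:|Z(x)-v|\le2\eta/j\},\qquad i=1,\dots,N,
$$

are independent, lie in $[0,1]$ and have mean at most $2/j$. Their average exceeds $3/j$ with probability at most $e^{-2N/j^2}\le e^{-2n}$. The complement of the cores has length $2\gamma\le1/j$. Since $s_*\le e^{n\beta/8}$, the grid $(\eta/j)\mathbb Z\cap[-2n,2n]$ has at most $e^n$ points for large $n$. A union bound over this grid, together with (10) and (17) for the event $\|Z\|_\infty>n$, shows that G4) fails with probability at most $e^{-n}+4e^{-n^2/32}$.

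Thus $\Pi(G^c)\le e^{-4n\beta}$ for large $n$. As test sets, take all sets obtained from $J_1$ or $J_2$ by deleting at most $\mu n$ cells. By (15), their number is at most

$$
2(e\lambda/\mu)^{\mu n}\le2e^{n\delta^2/2}\le e^{n\delta^2}
$$

for large $n$. On $G$, the sets $J_k^*=J_k\cap\{x:|\xi(x)|\le T\}$ are among them. We apply Lemma 2 and Step 2. With $F_0^n$-probability at least $1-2^{-j}$, the posterior $\Pi_n$ gives mass at least $1-e^{-n\beta}$ to the event that $G$ holds and

$$
|F_Z(J_k^*)-F_0(J_k^*)|\le2\delta,\qquad k=1,2. \tag{22}
$$

*Step 4. Near singularity.* Assume $G$ and (22). The rest of the argument is deterministic. By G2), each $J_k^*$ has length at least $w/2-\mu/\lambda\ge w/4$, so $F_0(J_k^*)\ge\kappa/4$. Hence $F_Z(J_k^*)/F_0(J_k^*)$ lies within $\kappa/8$ of one.

Let $\overline W_k$ be the mean of $\Psi(Z)$ under $P(\cdot\mid J_k^*)$, and let $c_Z=\int p\Psi(Z)$. Then $\overline W_k/c_Z=F_Z(J_k^*)/P(J_k^*)$. By (21) and $\|g\|_\infty\le j$,

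$$
\frac{\overline W_2}{\overline W_1}\ge e^\kappa\,\frac{1-\kappa/8}{1+\kappa/8}\ge e^{\kappa/2},\qquad\Big|\log\frac{\overline W_1}{c_Z}\Big|\le j+1. \tag{23}
$$

On $J_1^*\cup J_2^*$ we have $Z=y+\eta\xi+S+U$. So G1) gives $|Z-y|\le(T+1)\eta$ there.

We claim that $a(y)<\eta/K_0$. Suppose not. Then $a(v)\ge\eta/(2K_0)$ whenever $|v-y|\le(T+2)\eta$, since otherwise (19) would give $a(y)<\eta/K_0$. Thus $s\le2K_0/\eta$ on this window. By G1),

$$
|\ell(Z)-\ell(y+\eta\xi)|\le2K_0Q/K=\kappa/16\qquad\text{on }J_1^*\cup J_2^*.
$$

Also, $\omega(t)=\Psi(y+\eta t)/\Psi(y)$ is increasing on $[-T,T]$, with values between $e^{-2K_0T}$ and $e^{2K_0T}$.

By G3), the distribution function of $\xi$ under each $P(\cdot\mid J_k^*)$ is within $16\nu$ of that of the normal law conditioned on $[-T,T]$. Integrating by parts, the two means of $\omega(\xi)$ differ by at most $32\nu e^{2K_0T}$. By (15), their ratio is at most $1+32\nu e^{4K_0T}\le e^{\kappa/8}$. It follows that $\overline W_2/\overline W_1\le e^{\kappa/4}$. This contradicts (23) and proves the claim.

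Now (19) gives $s\ge K_0/(2\eta)$ throughout the window of radius $(T+2)\eta$ around $y$. The point $v=\Psi^{-1}(\overline W_1)$ is within $(T+1)\eta$ of $y$. So $\ell$ changes by at least $K_0/(2j)=3j$ between $v$ and either of $v\pm\eta/j$. By monotonicity of $\ell$ and (23), at every $x$ with $|Z(x)-v|>\eta/j$,

$$
\Big|\log\frac{f_Z(x)}{p(x)}\Big|=\Big|\ell(Z(x))-\ell(v)+\log\frac{\overline W_1}{c_Z}\Big|\ge3j-(j+1)\ge j .
$$

By G4), the remaining points have measure at most $4/j$. Hence

$$
\int\min(f_Z,p)\le4\|p\|_\infty/j+2e^{-j},\qquad\int\min(f_Z,f_0)\le\|C_0\|_\infty\int\min(f_Z,p).
$$

Both bounds tend to zero as $j\to\infty$. Since $\|f-f'\|_1=2-2\int\min(f,f')$ for densities $f$ and $f'$, the proposition follows from Step 3 and the Borel–Cantelli lemma. □

**Remark 2.** *The case $C_0\equiv1$ has to be excluded. For the probit link, $\Pi_n$ is consistent at $f_0=p$ for every $Z\in\mathcal Z_0$. To see this, take $h\in\mathbb H$ with $h\ge2$, and let $t=\sqrt{2\log n}$. If $\|Z-th\|_\infty\le t$, then $f_Z/f_0\ge\Phi(t)\ge1-1/n$. So (8) gives (7) with $\beta=c\,n^{-1}\log n$, for some $c>0$. The bound $b\sqrt n$ in the proof of Theorem 1 can then be replaced by a large multiple of $\sqrt{\log n}$. This makes $s_n=O(\sqrt{\log n})$, and the argument for $H=0$ applies. With the probit link and the process of Proposition 1, $\Pi_n$ is therefore consistent at exactly one positive, continuously differentiable correction function.* □

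The characterization for update (2) now follows.

**Theorem 3.** *Let $0\le H\le1$ and let $\Psi$ be a smooth link satisfying (4). The following are equivalent.*

*(i) $\Psi'(u)/\Psi(u)=O(\rho_H(u))$ as $u\to-\infty$.*

*(ii) Update (2) is consistent for every $Z\in\mathcal Z_H$ whenever A1) and A2) hold.*

*If (i) fails, there are one process $Z\in\mathcal Z_H$ and one sequence $n_j$ with the following property. Suppose A1) and A2) hold, and $C_0$ is positive, continuously differentiable and not identically one. Then for every $\epsilon>0$,*

$$
\Pi\{\Delta(\theta,W)>2-\epsilon\mid X_{1:n_j}\}\to1\quad\text{in probability}.
$$

*Along the same sequence, the posterior of $D(f_{\theta,W},f_\theta)$ concentrates at the largest possible value of the divergence,*

$$
D_{\max}=\phi(0+)+\lim_{t\to\infty}\phi(t)/t\in[0,\infty].
$$

*In particular, the posterior of the Kullback–Leibler discrepancy escapes to infinity.*

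*Proof.* Theorem 1 shows that (i) implies (ii). Suppose (i) fails, and take $Z$ and $n_j$ from Proposition 1. By Lemma 1, the posteriors of $\Delta(\theta,W)$ and $\|f_{\theta,W}-f_\theta\|_1$ both concentrate at 2 along $n_j$. The hypotheses are satisfied, for instance, by $f_\theta(x)\propto e^{-\theta x}$ with a normal prior on $\theta$ and $f_0(x)=3/2-x$. So (ii) fails.

It remains to treat the divergence. Let $q_1$ and $q_2$ be the masses that $f_{\theta,W}$ and $f_\theta$ give to the set $\{f_{\theta,W}>f_\theta\}$. Convexity gives $\phi(t)\le\phi(0+)+t\lim_{r\to\infty}\phi(r)/r$. This and Jensen's inequality yield

$$
q_2\,\phi\Big(\frac{q_1}{q_2}\Big)+(1-q_2)\,\phi\Big(\frac{1-q_1}{1-q_2}\Big)\le D(f_{\theta,W},f_\theta)\le D_{\max}.
$$

As $\|f_{\theta,W}-f_\theta\|_1\to2$, we have $q_1\to1$ and $q_2\to0$, so the left side tends to $D_{\max}$. The Kullback–Leibler divergence corresponds to $\phi(t)=t\log t-t+1$, for which $D_{\max}=\infty$. □

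The following links all satisfy (4), so Theorem 3 classifies them.

| Link | Order of $s(u)$ as $u\to-\infty$ | Consistent throughout $\mathcal Z_H$ exactly for |
|---|---|---|
| Logistic, Laplace | $1$ | all $H\in[0,1]$ |
| Left tail $\exp\{-\lvert u\rvert(\log\lvert u\rvert)^c\}$, $0<c\le1/2$ | $(\log\lvert u\rvert)^c$ | all $H\in[0,1]$ |
| The same tail, $c>1/2$ | $(\log\lvert u\rvert)^c$ | $H>0$ |
| Probit | $\lvert u\rvert$ | $H\ge1/2$ |
| Log–log, $\exp(-e^{-u})$ | $e^{\lvert u\rvert}$ | no $H\in[0,1]$ |

## 5 Conclusions

The link in model (1) can decide whether the discrepancy is estimated consistently. Normalization turns the level of the Gaussian process into a scale parameter, and the left tail of the link sets the prior cost of a large scale. For smooth von Mises links, condition (5) says exactly how light that tail may be. The bounded logarithmic derivative assumed by De Blasi and Walker (2013) can be relaxed by a factor $\sqrt{\log|u|}$, and by no more, if all processes of full support are to be allowed.

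For common priors the results are reassuring. Any link is consistent with a Matérn or integrated Brownian process. The probit link is consistent with any process of full support that is at least as regular in mean square as Brownian motion, which includes the squared exponential process. Our counterexample is nonstationary and fails along a subsequence. We have not determined whether a stationary process can fail, or how the link affects rates of contraction.
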